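# On the Universality of a Self-Tuning Threshold for Blind Source Extraction From Whitened Mixtures

Claude

*Autonomous unpublished manuscript*

***Abstract*—The threshold nonlinearity is known to stabilize blind separation locally for every smooth, symmetric, non-Gaussian source density, provided a suitable threshold is supplied. We show that the threshold can tune itself and that convergence then holds far from the solution. The algorithm acts on whitened data and uses one weight vector, one comparator, one adaptive threshold, and one sign fixed at the start. We prove three results on its averaged dynamics. First, it extracts any non-Gaussian source of finite variance from Gaussian interference, from almost every initial point. The reason is a parabolic equation satisfied by the cost. Second, with arbitrarily weak Gaussian dither of fixed power, it extracts one of $n$ independent sources from a random start with probability tending to one as $n$ grows. Here the source laws come from a fixed finite list, each in positive proportion, and have $k+1$ moments, where $k\ge3$ is the first order with a nonzero cumulant. In this setting the on-line rule also attains vanishing interference with polynomially many samples. Third, for any fixed number of sources with moments of all orders, at most one of them Gaussian, the dithered rule with small initialization and deflation separates all sources with probability arbitrarily close to one. We also construct a source for which every frozen threshold fails from a random start in high dimension.**

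***Index Terms*—Blind source extraction, global convergence, maximum principle, threshold nonlinearity, universal nonlinearities.**

## I. Introduction

ADAPTIVE methods for blind signal separation pass their outputs through a nonlinearity, and their success depends on how this nonlinearity fits the unknown sources. After whitening, the observations have the form

$$\boldsymbol x=\boldsymbol A\boldsymbol S \tag{1}$$

where $\boldsymbol A$ is an unknown orthogonal $n\times n$ matrix and the sources $S_1,\dots,S_n$ are independent with zero mean and unit variance. A source is extracted by finding a unit vector $\boldsymbol w$ for which $u=\boldsymbol w^T\boldsymbol x$ equals some $\pm S_j$. The usual condition for a nonlinearity $g$ to make this solution locally stable is [1], [2]

$$E\{g'(S_j)\}-E\{S_jg(S_j)\}>0. \tag{2}$$

Mathis and Douglas [3] asked how much freedom a nonlinearity needs to serve all distributions. They argued that a fixed one cannot. They then showed that $g(u)=\operatorname{sign}(u)\mathbf 1\{|u|\ge\vartheta\}$ satisfies (2), for some threshold $\vartheta$, whenever the source has a smooth, symmetric, non-Gaussian density. Two questions remain.

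- *Tuning:* Can the threshold be found blindly, by a rule as simple as the weight update?
- *Global behavior:* Does one parameter still suffice when the algorithm starts far from a solution?

We study both for the one-unit algorithm in which weights and threshold follow the gradient of the same cost. In Gaussian interference, its averaged dynamics extract every non-Gaussian source of finite variance from almost every start (Theorem 1). With dither and moment assumptions, they also succeed among non-Gaussian interferers, either from a random start in high dimension (Theorem 2) or from a small start in any dimension (Theorem 3). Theorem 4 carries the high-dimensional result over to the on-line rule. Section V shows that adaptation is essential: even a threshold chosen with full knowledge of the source can fail if it is held fixed.

Adaptive thresholds were demonstrated by simulation in [4], and the sign-switching rules of [5], [6] rest on local analyses. Global results are available for nonzero kurtosis [7], and under convexity or sign conditions linking the contrast to the sources [8], [9]. For a single hidden direction, the analysis of [10], applied to source extraction in [11], assumes a cost that is monotone in the overlap with that direction. General distributions can be handled by batch spectral methods [12] or entropy estimates [13]. The Wasserstein contrast [14] has the right global maxima but can have spurious local ones. In the related regression problem, benign landscapes are obtained by fitting a whole function [15], [16]. To our knowledge, the conclusion of Theorem 1 was not known for any nonlinearity with a fixed finite number of adaptive parameters. We claim no improvement in sample complexity over batch methods.

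Several ingredients have precedents. The computation behind Lemma 1 is that of the forward equation for option prices [17]. The principle that diffusion does not enhance local extrema is basic to scale-space filtering [18]. The race among coordinates in Section IV is familiar from gradient methods for orthogonal models, e.g., [19]. Thresholds that regulate a firing rate appear in [20]. The new observation is that the threshold supplies exactly the variable in which a maximum principle holds.

## II. Self-Tuning Threshold

### A. Update Equations

Let $N$ denote a standard normal variable independent of the sources, with density $\varphi$ and tail probability $Q$. Put

$$\Psi(z)=E\{(N-z)_+\}=\varphi(z)-zQ(z).$$

Fix a dither level $s\in[0,1)$, and let $r=\sqrt{1-s^2}$. The cost is

$$V(\boldsymbol w,\vartheta)=E\{(ru+sN-\vartheta)_+\}-\Psi(\vartheta). \tag{3}$$

It vanishes if $u$ is Gaussian. Given the initial point $(\boldsymbol w^0,\vartheta_0)$, set $\sigma=\operatorname{sign}V(\boldsymbol w^0,\vartheta_0)$ once and for all. With independent samples $\boldsymbol x_i$, outputs $u_i=(\boldsymbol w^i)^T\boldsymbol x_i$, and independent standard normal dither $\nu_i$, the on-line rule is

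$$\begin{aligned}
b_i&=\mathbf 1\{ru_i+s\nu_i>\vartheta_i\}\\
\boldsymbol w^{i+1}&\propto\boldsymbol w^i+\sigma\mu r\,b_i(\boldsymbol x_i-u_i\boldsymbol w^i),\qquad \|\boldsymbol w^{i+1}\|=1\\
\vartheta_{i+1}&=\vartheta_i+\sigma\mu\,(Q(\vartheta_i)-b_i).
\end{aligned} \tag{4}$$

The threshold thus moves until the comparator fires as often as it would for a Gaussian input. The averaged dynamics are

$$\dot{\boldsymbol w}=\sigma(\boldsymbol I-\boldsymbol w\boldsymbol w^T)\nabla_{\boldsymbol w}V,\qquad \dot\vartheta=\sigma V_\vartheta \tag{5}$$

where a variable written as a subscript denotes a partial derivative. Along (5), $|V|$ is nondecreasing.

For symmetric sources, $s=0$, $\vartheta\ge0$, and $\sigma=-1$, the weight equation is, up to a constant factor, the one-unit rule with the nonlinearity of [3]. Since (4) and (5) are equivariant under rotations, we take $\boldsymbol A=\boldsymbol I$. The interference power in the estimate of source $j$ is then $1-w_j^2$.

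### B. Facts on Smooth Flows

We use three standard facts.

- **F1)** If a trajectory of the gradient flow of a real-analytic function has an accumulation point in the domain of that function, then it exists for all $t\ge0$ and converges to this point, which is an equilibrium [21].
- **F2)** The initial points whose trajectories converge to an equilibrium having an eigenvalue with positive real part form a null set. The equilibria need not be isolated.
- **F3)** If the Jacobian at a given equilibrium is singular, the initial points whose trajectories converge to it exponentially fast form a null set.

F2 follows from the center-stable manifold theorem [22] and a countable covering, as in [23]. F3 follows from the strong stable manifold theorem [22].

## III. Proof of Universality in Gaussian Interference

### A. Problem Statement

**Theorem 1:** Let $n\ge2$ and $s\in[0,1)$. Let $S_1$ be any non-Gaussian source with zero mean and unit variance, and let $S_2,\dots,S_n$ be Gaussian. For almost every $(\boldsymbol w^0,\vartheta_0)$, the solution of (5) satisfies $|w_1|\to1$. If $s>0$, the threshold converges and the interference decays exponentially.

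For $s=0$, the flow is considered on $|w_1|<1$. The limit is taken at the end of its interval of existence, which may be finite. No density, symmetry, or higher moment is required.

In this setting $V$ depends only on $\rho=w_1$ and $\vartheta$, and we write it as $U(\rho,\vartheta)$. With $\beta=r\rho$ and $\omega=\sqrt{1-\beta^2}$, the comparator input is distributed as $Y=\beta S_1+\omega N$. Hence

$$U=E\{\omega\Psi(z)\}-\Psi(\vartheta),\qquad z=\frac{\vartheta-\beta S_1}{\omega} \tag{6}$$

and (5) reduces to the planar system

$$\dot\rho=\sigma(1-\rho^2)U_\rho,\qquad\dot\vartheta=\sigma U_\vartheta. \tag{7}$$

### B. A Parabolic Equation for the Cost

**Lemma 1:** The function $U$ is continuous on $[-1,1]\times\mathbb R$, vanishes at $\rho=0$, is nonzero almost everywhere, and satisfies $|U|\le1/(4|\vartheta|)$. On $0<r|\rho|<1$ it is real analytic, and

$$\rho\,U_\rho=U-\vartheta\,U_\vartheta-U_{\vartheta\vartheta}. \tag{8}$$

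*Proof:* Continuity and $U(0,\cdot)=0$ are clear. For $\vartheta>0$, the bound follows from $0\le(y-\vartheta)_+\le y^2/(4\vartheta)$. For $\vartheta<0$, use instead $U=E\{(\vartheta-Y)_+\}-E\{(\vartheta-N)_+\}$.

The function $\Psi$ is entire with $\Psi''=\varphi$. On any region $|\operatorname{Im}z|\le\frac12|\operatorname{Re}z|+c$, the modulus of $\varphi$ has Gaussian decay, so $|\Psi(z)|\le C(1+|z|)$ there. Consider complex $(\rho,\vartheta)$ near a real point with $0<r|\rho|<1$. Then $z$ lies in one such region for all real values of $S_1$. Thus (6) is holomorphic and may be differentiated under the expectation.

For $0<|\rho|<1$, the derivative $U_{\vartheta\vartheta}$ is the density of $Y$ minus $\varphi$. The characteristic function of $Y$ shows that $Y$ is not Gaussian. Hence $U(\rho,\cdot)$ is not identically zero and has isolated zeros.

Finally, put $H=\omega\Psi(z)$. Using $\Psi-z\Psi'=\varphi$, we get

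$$\beta H_\beta=-\beta S_1\Psi'(z)-\frac{\beta^2}{\omega}\varphi(z)$$

$$H-\vartheta H_\vartheta-H_{\vartheta\vartheta}=(\omega z-\vartheta)\Psi'(z)+\Big(\omega-\frac1\omega\Big)\varphi(z).$$

The right-hand sides are equal. Since $\Psi(\vartheta)-\vartheta\Psi'(\vartheta)-\Psi''(\vartheta)=0$, taking expectations gives (8). □

### C. Stability Analysis

*Proof of Theorem 1:* With $\rho=\cos\alpha$, the system (7) is gradient ascent of $\sigma U(\cos\alpha,\vartheta)$. For almost every start, $\delta=|U(w_1^0,\vartheta_0)|$ is positive. The trajectory then stays in $\{\sigma U\ge\delta\}$. By Lemma 1, this set is compact and avoids $\rho=0$.

If $s>0$, F1 shows that the trajectory converges to an equilibrium. If $s=0$ and $|\rho|$ does not tend to one, F1 shows that it converges to an equilibrium with $|\rho|<1$.

An equilibrium with $\sigma U_{\vartheta\vartheta}>0$ has a positive Hessian eigenvalue. By F2, the limit therefore satisfies $\sigma U_{\vartheta\vartheta}\le0$ for almost every start. Since $U_\vartheta=0$ at the limit, (8) gives

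$$\sigma\rho\,U_\rho=\sigma U-\sigma U_{\vartheta\vartheta}\ge\delta>0. \tag{9}$$

An equilibrium also has $(1-\rho^2)U_\rho=0$, so $|\rho|=1$. This proves $|\rho|\to1$ in both cases. For $s>0$, exponential decay follows from (9) and

$$\frac{d}{dt}(1-\rho^2)=-2\sigma\rho\,U_\rho\,(1-\rho^2).$$

Null sets in $(\rho,\vartheta)$ lift to null sets in $(\boldsymbol w,\vartheta)$, because $w_1$ has a density under the uniform measure on the sphere. □

The same identity makes the threshold lemma of [3] constructive. Let $S_1$ have a continuous non-Gaussian density $p$, and put $f(\vartheta)=E\{(S_1-\vartheta)_+\}-\Psi(\vartheta)$. Direct differentiation gives

$$p(\vartheta)-\int_\vartheta^\infty xp(x)\,dx=f''+\vartheta f'-f. \tag{10}$$

The left-hand side is the stability margin of [3]. The function $f$ is not identically zero, vanishes at infinity, and has integral $(E\{S_1^2\}-1)/2=0$. It therefore has a negative minimum. By (10), every negative local minimum of $f$ is a stable threshold, with margin at least $|f(\vartheta)|$.

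## IV. Extraction From Mixed Distributions

### A. Problem Statement

Throughout this section, $s\in(0,1)$ is fixed and may be arbitrarily small. Let $\mathcal L$ be a finite list of laws with zero mean and unit variance. Assume there is an integer $k\ge3$ such that

- all laws in $\mathcal L$ have a finite absolute moment of order $k+1$;
- their cumulants of orders $3,\dots,k-1$ vanish;
- at least one has a nonzero cumulant of order $k$.

Such a $k$ exists whenever the laws have all moments and are not all Gaussian, since the Gaussian law is determined by its moments. The laws may be discrete or skewed, and their kurtoses may have either sign or vanish. The flow (5) uses neither $\mathcal L$ nor $k$.

**Theorem 2:** Let the $n$ sources have laws in $\mathcal L$, each law being used by at least a fixed positive fraction of them. Let $\boldsymbol w^0$ be uniform on the sphere. For almost every $\vartheta_0$, the following holds with probability tending to one as $n\to\infty$. There are a non-Gaussian source $j$ and a time $t_1\le Cn^{(k-2)/2}$ such that the solution of (5) satisfies

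$$1-w_j(t)^2\le Ce^{-c(t-t_1)},\qquad t\ge t_1. \tag{11}$$

The positive constants $c,C$ depend only on $\mathcal L$, $s$, and $\vartheta_0$.

For fixed $n$, the role of the many interferers can be played by one artificial noise channel.

**Theorem 3:** Let $n$ be arbitrary, and let the sources have moments of all orders and not all be Gaussian. Append an independent standard normal channel to $\boldsymbol x$, and start from $\boldsymbol w^0=(\varepsilon\boldsymbol v,\sqrt{1-\varepsilon^2})$ with $\|\boldsymbol v\|=1$. For almost every $(\boldsymbol v,\vartheta_0)$ and all sufficiently small $\varepsilon>0$, the solution of (5) converges exponentially to a non-Gaussian source.

Suppose in addition that at most one source is Gaussian. Repeat the procedure on the orthogonal complement of the limits already found, each time drawing $\boldsymbol v$ uniformly and $\vartheta_0$ from a fixed density. Then all sources are separated with probability tending to one as $\varepsilon\to0$.

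**Theorem 4:** In the setting of Theorem 2, let $\sigma$ be the sign of the empirical version of $V(\boldsymbol w^0,\vartheta_0)$ computed from $n^{k-1}$ preliminary samples. For almost every $\vartheta_0$ there is $K_0=K_0(\mathcal L,s,\vartheta_0)$ with the following property. For any fixed $K\ge K_0$, after $\lceil n^{K+k/2}\rceil$ steps of (4) with $\mu=n^{-K}$, we have $1-\max_jw_j^2\le1/n$ with probability tending to one.

The proofs show that one source outruns the others while their sum is still nearly Gaussian, after which Section III applies. Theorem 4 is proved in Appendix B.

### B. Moment Prerequisites

We absorb the sign $\sigma$ into $V$ and $U$, so that both are maximized. Equation (8) is linear and is unaffected. Thus $V=E\{G(u,\vartheta)\}$, where

$$G(u,\vartheta)=\sigma\Big[s\Psi\Big(\frac{\vartheta-ru}{s}\Big)-\Psi(\vartheta)\Big].$$

All derivatives of $G$ of positive order are bounded. Lemmas 2–5 hold for either value of $\sigma$ and allow any number of additional Gaussian sources. No constant depends on $n$.

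Define $a_j=E\{S_jG_u\}-w_jE\{G_{uu}\}$. Then (5) reads

$$\dot w_j=a_j-\lambda w_j,\qquad\lambda=\sum_iw_ia_i,\qquad\dot\vartheta=V_\vartheta. \tag{12}$$

Gaussian integration by parts shows that $a_j=0$ if $S_j$ is Gaussian, and that $a_1=U_\rho(w_1,\vartheta)$ if all other sources are Gaussian.

Let $\mathcal J$ index the non-Gaussian sources, and let $\kappa_j$ be the $k$th cumulant of $S_j$. Put

$$\ell=k-2,\qquad M=\max_{j\in\mathcal J}|w_j|,\qquad h(\vartheta)=\frac{\sigma r^k\,\mathrm{He}_\ell(\vartheta)\varphi(\vartheta)}{(k-1)!}$$

where $\mathrm{He}_\ell$ is the monic Hermite polynomial for the weight $\varphi$.

**Lemma 2:** Let $B=E\{\partial_u^kG\}/(k-1)!$. For $j\in\mathcal J$,

$$a_j=\kappa_jBw_j^{k-1}+O(|w_j|^k),\qquad B=h(\vartheta)+O(M) \tag{13}$$

and

$$V=\frac{h(\vartheta)}k\sum_j\kappa_jw_j^k+O\Big(M\sum_{j\in\mathcal J}|w_j|^k\Big). \tag{14}$$

These estimates remain valid after differentiation in $\vartheta$. Furthermore, replacing all sources except $S_1$ by Gaussian ones changes $a_1$ and $V_\vartheta$ by $O(\max_{j\in\mathcal J\setminus\{1\}}|w_j|)$.

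The proof is in Appendix A. By (12) and (13), $|\dot w_j|\le C|w_j|$, so no coordinate changes sign.

### C. Capture Regions

Fix the law of $S_1$, with $\kappa_1\ne0$. Let $w_1>0$ and $q=1-w_1^2$. Call a relatively open set of pairs $(q,\vartheta)\in[0,1)\times\mathbb R$ a *trap* if there is $L>0$ with the following property. Whatever $n$ and the other sources are, a solution of (12) that enters the set stays in it and satisfies $\dot q\le-Lq$.

Let $\Omega$ be the set of $(\rho,\vartheta)\in(0,1)\times\mathbb R$ whose planar trajectory enters a trap. The planar system is the special case of (12) with one Gaussian interferer. Hence $\Omega$ is open and is a union of trajectories.

**Lemma 3:** Almost every point with $\rho>0$ and $U>0$ lies in $\Omega$.

*Proof:* Put $f=U(1,\cdot)$. The interference $\sum_{j\ne1}w_jS_j$ is independent of $S_1$ and has mean zero and variance $q$. Taylor expansion gives $V_\vartheta=f'+O(q)$ and $a_1=U_\rho(1,\vartheta)+O(q)$. By (13), $\sum_{j\ne1}|w_ja_j|=O(q^{3/2})$. Therefore

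$$\dot q=-2q\big(U_\rho(1,\vartheta)+O(\sqrt q)\big),\qquad|\dot\vartheta-f'(\vartheta)|\le C_1q. \tag{15}$$

By the proof of Theorem 1, almost every planar trajectory in question converges to a point $(1,\vartheta_*)$ with

$$f(\vartheta_*)>0,\quad f'(\vartheta_*)=0,\quad f''(\vartheta_*)\le0,\quad L:=U_\rho(1,\vartheta_*)>0.$$

Since $f$ is analytic and nonconstant, its critical points are isolated. Choose $\gamma,q_0>0$ so that, in the box $q<q_0$, $|\vartheta-\vartheta_*|<2\gamma$, we have $\dot q\le-Lq$ and $f'$ vanishes only at $\vartheta_*$. Decrease $q_0$ so that $C_1q_0<|f'(\vartheta_*\pm\gamma)|$.

*Case 1)* $f''(\vartheta_*)<0$. By (15), the set $\{q<q_0,\ |\vartheta-\vartheta_*|<\gamma\}$ is a trap, and the trajectory enters it.

*Case 2)* $f''(\vartheta_*)=0$. Put $D=2C_1/L$. If $|\vartheta-\vartheta_*|\le Dq$ for all large times, the trajectory converges exponentially fast. The Jacobian in $(\alpha,\vartheta)$ is $\operatorname{diag}(-L,0)$, and there are only countably many $\vartheta_*$. By F3, such trajectories form a null set.

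Otherwise, by symmetry, we may suppose that $\vartheta-\vartheta_*>Dq$ at arbitrarily large times. In the box, every solution of (12) satisfies

$$\frac d{dt}(\vartheta-\vartheta_*-Dq)\ge f'(\vartheta)+C_1q. \tag{16}$$

On the edge $\vartheta-\vartheta_*=Dq>0$ we have $f'=O(q^2)$, so (16) is positive there if $q_0$ is small. The corner $(0,\vartheta_*)$ is an equilibrium and cannot be reached in finite time. Thus the edge is never crossed from the right.

If $f'$ were positive to the right of $\vartheta_*$, (16) would contradict convergence to $\vartheta_*$. So $f'$ is negative there, and $\{q<q_0,\ Dq<\vartheta-\vartheta_*<\gamma\}$ is a trap that the trajectory enters. □

Random starts in high dimension lie near the degenerate line $\rho=0$, so we need a statement about that line.

**Lemma 4:** For almost every $\vartheta_0$ with $\kappa_1h(\vartheta_0)>0$, there is $\rho_1>0$ such that

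$$(0,\rho_1]\times[\vartheta_0-\rho_1,\vartheta_0+\rho_1]\subset\Omega.$$

*Proof:* Work in the interior of a compact interval on which $\kappa_1h>0$. For small $\rho>0$, Lemma 2 gives

$$U>0,\quad U_\rho\ge c\rho^{k-1},\quad|U_{\rho\vartheta}|\le C\rho^{k-1},\quad|U_\vartheta|+|U_{\vartheta\vartheta}|\le C\rho^k.$$

The trajectories there are graphs of solutions of

$$\frac{d\vartheta}{d\rho}=R(\rho,\vartheta):=\frac{U_\vartheta}{(1-\rho^2)U_\rho}$$

and both $R$ and $R_\vartheta$ are $O(\rho)$. Extend $R$ by zero to $\rho=0$, and let $\Theta(\rho;\vartheta_0)$ be the solution with value $\vartheta_0$ there. The map $(\rho,\vartheta_0)\mapsto(\rho,\Theta)$ is locally bi-Lipschitz, and $\Theta=\vartheta_0+O(\rho^2)$.

For $\rho>0$, each graph lies either inside $\Omega$ or outside it. By Lemma 3 and Fubini's theorem, it lies inside for almost every $\vartheta_0$. Since $\Omega$ is open, these values form an open set. The graphs issuing from a neighborhood of such a value cover the required rectangle. □

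### D. Race Among the Sources

For an initial point with $h(\vartheta_0)\ne0$, define

$$m=\max_{j\in\mathcal J}|w_j^0|,\qquad d_j=\operatorname{sign}(h(\vartheta_0))\,\kappa_j(w_j^0)^\ell.$$

Suppose that, after renumbering, $d_1$ is positive and strictly the largest. We measure the lead of source 1 and the strength of its competitors by

$$\eta_j=\min\Big\{1,\,1-\frac{d_j}{d_1}\Big\},\qquad\Gamma=m+m^{-\ell}\sum_{j\in\mathcal J\setminus\{1\}}\frac{|w_j^0|^k}{\eta_j^4}. \tag{17}$$

**Lemma 5:** For almost every $\vartheta_0$ and every $c_0>0$, there is $\Gamma_0>0$ with the following property. If $d_1\ge c_0m^\ell$ and $\Gamma\le\Gamma_0$, then (11) holds with $j=1$ and $t_1\le Cm^{-\ell}$. All constants depend only on $\mathcal L,s,\vartheta_0,c_0$.

*Proof:* Exclude the zeros of $h$ and the exceptional sets of Lemma 4 for both signs $\sigma$, all laws in $\mathcal L$, and their reflections. Reflecting $S_1$ leaves $d_1$ unchanged, so we may assume $w_1^0>0$. Then $\kappa_1h(\vartheta_0)>0$ and $w_1^0\ge cm$.

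Take $\rho_1$ from Lemma 4. By (13), we can decrease it so that $B/h(\vartheta_0)\ge1/2$ whenever $M\le\rho_1$ and $|\vartheta-\vartheta_0|\le\rho_1$. A small constant $\rho_0\le\rho_1$ will be fixed in Step 4. The constants up to that point do not depend on it.

*Step 1) Change of variables.* Coordinates that vanish initially stay zero and are ignored. Define $\Lambda$, $y_j>0$, and a clock $\tau$ by

$$\Lambda=e^{-\int_0^t\lambda},\qquad w_j=\Lambda w_j^0y_j^{-1/\ell},\qquad\tau=\ell d_1\int_0^t|B|\Lambda^\ell. \tag{18}$$

Then $y_j(0)=1$ and $\dot y_j=-\ell y_ja_j/w_j$. In particular, $y_j\equiv1$ for Gaussian sources.

Let $t_1$ be the first time at which one of the inequalities

$$M<\rho_0,\quad|\vartheta-\vartheta_0|<\rho_1,\quad\tau<2,\quad y_j>\frac{\eta_j}2\ \ (j\in\mathcal J\setminus\{1\}) \tag{19}$$

fails. All of them hold initially if $\Gamma_0<\rho_0$. Up to $t_1$, (13) gives

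$$\frac{dy_j}{d\tau}=-\frac{d_j}{d_1}+O(|w_j|),\qquad j\in\mathcal J. \tag{20}$$

*Step 2) The competitors stay small.* By (20), $y_j\le C$. Since $\|\boldsymbol w\|=1$, this gives $\Lambda\le C$.

If $\eta_j<1/2$, then $d_j>d_1/2$ and so $|w_j^0|\ge cm$. Hence (17) implies

$$\sum_{\eta_j<1/2}\frac{(w_j^0)^2}{\eta_j^{4}}\le C\Gamma,\qquad\sqrt m\le C\Gamma^{1/4}\eta_j\quad(j\in\mathcal J\setminus\{1\}). \tag{21}$$

For $\eta_j\ge1/2$, the second bound follows from $m\le\Gamma\le1$. From (18), (19), and (21),

$$|w_j|\le Cm/\eta_j\le C\sqrt m,\qquad j\in\mathcal J\setminus\{1\}. \tag{22}$$

The same relations give $1-\rho_0^2\le\sum_{j\ne1}w_j^2\le C\Lambda^2$, so $\Lambda\ge c$. Consequently, up to constant factors,

$$\dot\tau\asymp m^\ell,\qquad w_1\asymp m\,y_1^{-1/\ell}. \tag{23}$$

In particular, $t_1\le Cm^{-\ell}$.

*Step 3) The lead is kept.* For small $\rho_0$, (20) gives $dy_1/d\tau\le-1/2$. Thus

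$$\int w_1\,d\tau\le2\int_0^1\min\{1,Cm/y\}\,dy\le C\sqrt m.$$

Together with (22), this allows us to integrate (20):

$$y_j=1-\frac{d_j}{d_1}\tau+O(\sqrt m),\qquad j\in\mathcal J.$$

Since $y_1>0$, we have $\tau\le1+C\sqrt m$. For $j\ne1$, it follows that $y_j\ge\eta_j-C\sqrt m$ and $y_j\ge y_1-C\sqrt m$. By (21), for small $\Gamma_0$,

$$y_j\ge\tfrac34\eta_j,\qquad y_j\ge\tfrac12y_1. \tag{24}$$

*Step 4) The threshold hardly moves.* By Lemma 2, $|\dot\vartheta|\le C\sum_{j\in\mathcal J}|w_j|^k$. Since $k/\ell\le3$, the competitors contribute at most

$$Cm^{-\ell}\sum_{j\in\mathcal J\setminus\{1\}}|w_j^0|^k\eta_j^{-3}\le C\Gamma$$

to $|\vartheta-\vartheta_0|$. By (23), source 1 contributes at most

$$Cm^2\int_{y_1}^1y^{-1-2/\ell}\,dy\le Cw_1^2\le C\rho_0^2.$$

Fix $\rho_0$, and then $\Gamma_0$, so that the total is below $\rho_1$ and the bound in (22) is below $\rho_0$. The only possible failure in (19) is now $w_1(t_1)=\rho_0$.

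*Step 5) Capture.* At time $t_1$, the pair $(w_1,\vartheta)$ lies on the compact segment $\{\rho_0\}\times[\vartheta_0-\rho_1,\vartheta_0+\rho_1]\subset\Omega$. Cover this segment by finitely many compact pieces, each carried into a trap by the planar flow at some time. Let $T_0$ be the largest of these times.

On $[t_1,t_1+T_0]$, the non-Gaussian competitors remain $O(\sqrt m)$, because $|\dot w_j|\le C|w_j|$. By (12) and Lemma 2, $(w_1,\vartheta)$ then solves the planar system up to an error $O(\sqrt m)$. That system is Lipschitz. For small $\Gamma_0$, Gronwall's inequality shows that the true solution enters one of the finitely many traps. This proves (11). □

### E. Random and Small Starts

*Proof of Theorem 2:* Write $\boldsymbol w^0=\boldsymbol\xi/\|\boldsymbol\xi\|$ with $\boldsymbol\xi$ standard normal. All claims below hold with probability tending to one.

Call a value of $\sigma$ *admissible* if $h(\vartheta_0)\kappa x^\ell>0$ for some real $x$ and some law in $\mathcal L$ with $k$th cumulant $\kappa$. Both values are admissible unless $k$ is even and all nonzero $\kappa_j$ have the same sign. In that case, the leading term of (14) has exact order $n^{-\ell/2}$ by the law of large numbers, and the remainder is of smaller order. The sign that makes $V$ positive is then admissible. It thus suffices to verify the hypotheses of Lemma 5 for each fixed admissible sign.

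We have $\|\boldsymbol\xi\|^2\asymp n$ and $\max_j|\xi_j|\le2\sqrt{\log n}$. Also, some $j$ has $d_j>0$ and $|\xi_j|\ge\sqrt{\log n}$. Hence $m\asymp\sqrt{(\log n)/n}$ and $d_1\ge c_0m^\ell$, with $c_0$ depending only on $\mathcal L$.

Put $\eta=(\log n)^{-2}$, and condition on all coordinates except $\xi_j$. Source $j$ leads exactly when $\xi_j$ has a suitable sign and $|\xi_j|>x$, where $x\ge0$ depends on the other coordinates. Its relative lead is below $\eta$ only if $|\xi_j|<(1+2\eta)x$. Since $\varphi(x)\le(1+x)Q(x)$,

$$Q(x)-Q((1+2\eta)x)\le C\eta\log n\cdot Q(x),\qquad x\le2\sqrt{\log n}.$$

The events that the different sources lead are disjoint. Summing over $j$ shows that a lead below $\eta$ has probability $O(\eta\log n)+o(1)=o(1)$.

In (17), the terms with $\eta_j\ge1/2$ sum to $O((\log n)^{-\ell/2})$. The other terms have $|\xi_j|\ge c\sqrt{\log n}$ and sum to at most

$$\frac{C}{n\eta^4}\sum_j\xi_j^2\,\mathbf 1\{|\xi_j|\ge c\sqrt{\log n}\}.$$

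The expectation of this expression tends to zero. Thus $\Gamma\to0$ in probability, and Lemma 5 applies. □

*Proof of Theorem 3:* Let $\mathcal L$ consist of the laws of the given sources. For almost every $\boldsymbol v$, the sum $\sum_j\kappa_jv_j^k$ is nonzero, and the nonzero numbers $\kappa_jv_j^\ell$ are distinct. By (14), for small $\varepsilon$ the choice of $\sigma$ makes $h(\vartheta_0)\sum_j\kappa_jv_j^k$ positive. Hence some $d_j$ is positive.

The quantities $d_1/m^\ell$ and $\eta_j$ do not depend on $\varepsilon$, and $\Gamma=O(\varepsilon)$. Lemma 5 proves the first assertion.

Each limit is exactly a source direction. Its orthogonal complement therefore carries a model of the same form with one source fewer. Only finitely many subsets of the sources can occur, and for each the probability of failure tends to zero with $\varepsilon$. If there is a Gaussian source, it is the last remaining direction. □

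## V. Difficult Distributions

### A. Fixed Nonlinearities and Frozen Thresholds

We return to the model and the unsigned cost of Section III. Theorem 1 fails for every finite bank of fixed, polynomially bounded cost functions $G_1,\dots,G_J$, whether they are maximized or minimized.

To see this, fix $\rho_*\in(0,1)$. Give $S_1$ the density $\varphi+\psi$, where $\psi$ is even, smooth, and compactly supported. The conditions

$$\int\psi=\int x^2\psi=0,\qquad\frac{\partial}{\partial\rho}E\big\{G_i\big(\rho S_1+\sqrt{1-\rho^2}\,N\big)\big\}\Big|_{\rho_*}=0\quad(1\le i\le J)$$

are finitely many homogeneous linear equations for $\psi$. They have a nonzero solution, which can be scaled so that the density is positive. For this source, $\pm\rho_*$ are equilibria of all the resulting flows and cannot be crossed.

The threshold family is infinite, and by [3] it contains a locally stable member for each smooth, symmetric, non-Gaussian density. Nevertheless, one source can defeat all its members.

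**Proposition:** For each $s\in[0,1)$ there is a source with a smooth, symmetric, non-Gaussian density and the following property. For every $\vartheta$ there is $\rho_*\in(0,1)$ such that, with the threshold frozen at $\vartheta$ and for either sign $\sigma$, no trajectory leaves $\{|\rho|<\rho_*\}$. In particular, from a uniformly random start, extraction fails with probability tending to one as $n\to\infty$.

*Proof:* Let

$$p(x)=\varphi(x)\Big(1+\delta\sum_{i=1}^4e_i\,\varepsilon^{(5-i)^2}\mathrm{He}_{2i+2}(x)\Big)$$

with $(e_1,e_2,e_3,e_4)=(-1,1,1,1)$. For any $\varepsilon>0$ the sum is bounded below, so $p$ is a unit-variance density for small $\delta>0$. Mehler's formula and two integrations by parts give

$$U=\delta\varphi(\vartheta)\,\beta^2\sum_{i=1}^4\varepsilon^{(5-i)^2}\big(\beta^2(1+\vartheta^2)\big)^iP_i(\vartheta),\qquad P_i=\frac{e_i\,\mathrm{He}_{2i}(\vartheta)}{(1+\vartheta^2)^i}. \tag{25}$$

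The $P_i$ extend continuously to $|\vartheta|=\infty$. The positive zeros of the Hermite polynomials, to two decimals, are

- $1$ for $\mathrm{He}_2$;
- $0.74,\ 2.33$ for $\mathrm{He}_4$;
- $0.62,\ 1.89,\ 3.32$ for $\mathrm{He}_6$;
- $0.54,\ 1.64,\ 2.80,\ 4.14$ for $\mathrm{He}_8$.

They yield the signs in Table I. By compactness, each listed function is bounded away from zero on its interval.

**TABLE I. Terms of Opposite Sign in (25)**

| Range of $\lvert\vartheta\rvert$ | Positive | Negative |
|---|---|---|
| $[0,\,0.6]$ | $P_1$ | $P_3$ |
| $[0.6,\,0.9]$ | $P_1$ | $P_4$ |
| $[0.9,\,1.8]$ | $P_3$ | $P_2$ |
| $[1.8,\,2.5]$ | $P_4$ | $P_1$ |
| $[2.5,\,\infty]$ | $P_2$ | $P_1$ |

For $j\in\{1,\dots,4\}$ and $\varepsilon<r$, choose $\rho\in(0,1)$ with $\beta^2(1+\vartheta^2)=\varepsilon^{2(5-j)}$. The sum in (25) is then a positive multiple of

$$\sum_i\varepsilon^{(i-j)^2}P_i=P_j+O(\varepsilon)$$

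uniformly in $\vartheta$. For small $\varepsilon$, the function $U(\cdot,\vartheta)$ therefore takes both signs on $(0,1)$, for every $\vartheta$. Since $U(0,\vartheta)=0$, Rolle's theorem gives a zero $\rho_*\in(0,1)$ of $U_\rho$. As $U$ is even in $\rho$, both $\pm\rho_*$ are equilibria. □

By Theorem 1, the self-tuning threshold extracts this same source from almost every start.

### B. Two Non-Gaussian Sources

The conditions on the start in Theorems 2 and 3 cannot simply be dropped. Take two binary sources and $s=0$, and put $d=w_1-w_2$. Near $\boldsymbol w=(1,1)/\sqrt2$ and $\vartheta=0$,

$$V=\frac{\sqrt2}4-\varphi(0)+\frac14\max\{|d|,|\vartheta|\}+O(d^2+\vartheta^2).$$

This is a strict local minimum with negative value. The cost converges uniformly as $s\to0$. For small $s>0$, an open set of trajectories therefore remains near this mixture. Theorems 2 and 3 show that such optima are avoided from the stated starts, although they can exist.

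## VI. Conclusions

For extraction from Gaussian interference in whitened data, one adaptive scalar and one initial sign give convergence of the averaged dynamics from almost every start, for every non-Gaussian source of finite variance. No finite bank of fixed nonlinearities and no frozen threshold achieves this. The mechanism is (8): wherever the weights stall short of the source at nonzero cost, the threshold either moves or is unstable.

With dither and the moment assumptions of Section IV, the same mechanism extracts a source from non-Gaussian interference, either from a random start in high dimension or from a small start in any dimension. We have not treated the undithered rule among non-Gaussian interferers, the simultaneous matrix update studied in [3], errors in whitening, or the best exponent in Theorem 4.

## Appendix A
## Proof of Lemma 2

Fix $j\in\mathcal J$, and let $\chi(v)=E\{G_u(v+\sum_{i\ne j}w_iS_i,\vartheta)\}$. Then $a_j=A(w_j)$, where

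$$A(w)=E\{S_j\chi(wS_j)\}-wE\{\chi'(wS_j)\}. \tag{26}$$

Since $E\{|S_j|^{k+1}\}<\infty$, the function $A$ has $k$ bounded derivatives on $[-1,1]$. We have $A(0)=0$ and

$$A^{(i)}(0)=\big(E\{S_j^{i+1}\}-iE\{S_j^{i-1}\}\big)\chi^{(i)}(0),\qquad 1\le i\le k.$$

The moments of $S_j$ below order $k$ are Gaussian. Hence the bracket vanishes for $i\le k-2$ and equals $\kappa_j$ for $i=k-1$. Also, $\chi^{(k-1)}(0)=E\{\partial_u^kG\}+O(|w_j|)$. Taylor's theorem gives the first part of (13).

For the remaining claims we use Lindeberg's replacement method. Let $\Phi$ have bounded derivatives of orders $1,\dots,k+1$. Replacing $S_j$ by a standard normal variable decreases $E\{\Phi(u)\}$ by

$$\frac{\kappa_jw_j^k}{k!}E\{\Phi^{(k)}(u)\}+O(|w_j|^{k+1}). \tag{27}$$

Any set of such replacements therefore changes the expectation by $O(\sum|w_j|^k)=O(\max|w_j|)$, where the sum and maximum run over the replaced sources.

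Take $\Phi=\partial_u^kG$. Since

$$E\{\partial_u^kG(N,\vartheta)\}=\sigma r^k(-1)^\ell\varphi^{(\ell)}(\vartheta)=(k-1)!\,h(\vartheta)$$

we obtain $B=h+O(M)$, also when some sources have already been replaced. Summing (27) with $\Phi=G$ and using $E\{G(N,\vartheta)\}=0$ gives (14).

The same arguments apply to the $\vartheta$-derivatives of $G$. Making the replacements conditionally on $S_1$ proves the last assertion. □

## Appendix B
## Proof of Theorem 4

If only one sign is admissible, then $|V(\boldsymbol w^0,\vartheta_0)|\asymp n^{-(k-2)/2}$, whereas its estimate has standard deviation $O(n^{-(k-1)/2})$. The estimated sign is thus admissible with probability tending to one. We may therefore assume that Lemma 5 applies to the averaged trajectory $\boldsymbol z(t)=(\boldsymbol w(t),\vartheta(t))$, with $m\asymp\sqrt{(\log n)/n}$. Let $\boldsymbol F$ be the vector field in (12), and put $T=n^{k/2}$.

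*Noise.* The iterates satisfy

$$\boldsymbol z_{i+1}=\boldsymbol z_i+\mu\boldsymbol F(\boldsymbol z_i)+\mu\boldsymbol\zeta_i+\boldsymbol\epsilon_i.$$

Here the $\boldsymbol\zeta_i$ are martingale differences with $E\{\|\boldsymbol\zeta_i\|^2\}\le n+1$. The normalization errors obey $\|\boldsymbol\epsilon_i\|\le\mu^2\|\boldsymbol x_i\|^2$. Suppose $\mu nT\le1$. By the inequalities of Doob and Markov, with probability tending to one all partial sums of $\mu\boldsymbol\zeta_i+\boldsymbol\epsilon_i$ up to $\lceil T/\mu\rceil$ have norm at most

$$\Delta=n\sqrt{\mu nT}.$$

*Sensitivity.* Taylor's theorem applied to $A'$ in (26) gives $\partial a_j/\partial w_j=O(|w_j|^\ell)$. For $i\ne j$, the function $\partial\chi/\partial w_i$ and its derivatives are $O(|w_i|)$, because $E\{S_i\}=0$. The argument of Appendix A then gives $\partial a_j/\partial w_i=O(|w_j|^{k-1}|w_i|)$. So the matrix $\partial\boldsymbol a/\partial\boldsymbol w$ has norm $O(M^\ell)$.

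By Lemma 2, the same bound holds for $\boldsymbol a$, $\boldsymbol a_\vartheta$, and $V_{\vartheta\vartheta}$. The spherical gradient of $V_\vartheta$ is the tangential part of $\boldsymbol a_\vartheta$. Hence the derivative of $\boldsymbol F$ has norm $O(M^\ell)$, and in particular it is bounded.

For $t\le t_1$, (18), (23), and (24) give $M\le Cm\,y_1^{-1/\ell}$. Within distance $m$ of $\boldsymbol z(t)$, the Lipschitz constant of $\boldsymbol F$ is therefore at most the increasing function $Cm^\ell/y_1(t)$. Since $y_1(t_1)\ge cm^\ell$,

$$\int_0^{t_1}\frac{m^\ell}{y_1}\,dt\le C\int_{y_1(t_1)}^1\frac{dy}y\le C\log n.$$

At a time $t_2=t_1+C\log n<T$, the averaged trajectory lies in a trap and has $q\le n^{-k-1}$. As long as the error stays below $m$, the discrete Gronwall inequality gives

$$\|\boldsymbol z_i-\boldsymbol z(i\mu)\|\le n^{C}(\Delta+\mu T),\qquad i\mu\le t_2+1$$

with $C$ independent of $K$. Choose $K_0$ so that the right-hand side is at most $n^{-k-1}$. This is less than $m$, so the bound holds on the whole interval.

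*Retention.* Let $I$ be the closure of the range of $\vartheta$ in the trap, and let $\delta$ be the distance from $\vartheta$ to $I$. At each endpoint of $I$, either $f'$ points into $I$ or $f'=f''=0$. By (15), solutions of (12) in the box of Lemma 3 satisfy

$$\dot q\le-Lq,\qquad\dot\delta\le C(\delta^2+q).$$

On each unit time interval after $t_2$, the iterates stay within $C\Delta$ of the solution restarted from the current iterate. By induction over these intervals,

$$q\le Cn^{-k-1},\qquad\delta\le Cn^{-k-1}(1+t-t_2)$$

as long as $\delta^2\le n^{-k-1}$. The second bound preserves this condition up to time $T+1$, for large $n$. The final iterate therefore has $q\le1/n$. □

## References

[1] J.-F. Cardoso and B. H. Laheld, "Equivariant adaptive source separation," *IEEE Trans. Signal Processing*, vol. 44, pp. 3017–3030, 1996.

[2] S.-I. Amari, T.-P. Chen, and A. Cichocki, "Stability analysis of learning algorithms for blind source separation," *Neural Networks*, vol. 10, pp. 1345–1351, 1997.

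[3] H. Mathis and S. C. Douglas, "On the existence of universal nonlinearities for blind source separation," *IEEE Trans. Signal Processing*, vol. 50, 2002.

[4] H. Mathis, T. P. von Hoff, and M. Joho, "Blind separation of signals with mixed kurtosis signs using threshold activation functions," *IEEE Trans. Neural Networks*, vol. 12, pp. 618–624, 2001.

[5] A. Hyvärinen and E. Oja, "Independent component analysis by general nonlinear Hebbian-like learning rules," *Signal Process.*, vol. 64, pp. 301–313, 1998.

[6] T.-W. Lee, M. Girolami, and T. J. Sejnowski, "Independent component analysis using an extended Infomax algorithm for mixed sub-Gaussian and super-Gaussian sources," *Neural Comput.*, vol. 11, pp. 417–441, 1999.

[7] N. Delfosse and P. Loubaton, "Adaptive blind separation of independent sources: A deflation approach," *Signal Process.*, vol. 45, pp. 59–83, 1995.

[8] M. Belkin, L. Rademacher, and J. Voss, "Eigenvectors of orthogonally decomposable functions," *SIAM J. Comput.*, vol. 47, 2018.

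[9] S. Kumar, P. Sarkar, P. Bickel, and D. Bean, "Nonparametric evaluation of noisy ICA solutions," arXiv:2401.08468, 2024.

[10] G. Ben Arous, R. Gheissari, and A. Jagannath, "Online stochastic gradient descent on non-convex losses from high-dimensional inference," *J. Mach. Learn. Res.*, vol. 22, 2021.

[11] F. Ricci, L. Bardone, and S. Goldt, "Feature learning from non-Gaussian inputs: The case of independent component analysis in high dimensions," arXiv:2503.23896, 2025.

[12] N. Goyal, S. Vempala, and Y. Xiao, "Fourier PCA and robust tensor decomposition," in *Proc. ACM Symp. Theory Comput.*, 2014.

[13] N. Goyal and A. Shetty, "Non-Gaussian component analysis using entropy methods," in *Proc. ACM Symp. Theory Comput.*, 2019.

[14] A. Jha, M. Besserve, and S. Buchholz, "Linear independent component analysis via optimal transport," arXiv:2607.14081, 2026.

[15] A. Bietti, J. Bruna, C. Sanford, and M. J. Song, "Learning single-index models with shallow neural networks," arXiv:2210.15651, 2022.

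[16] L. Pillaud-Vivien and A. Schertzer, "Joint learning in the Gaussian single index model," arXiv:2505.21336, 2025.

[17] B. Dupire, "Pricing with a smile," *Risk*, vol. 7, pp. 18–20, 1994.

[18] J. Babaud, A. P. Witkin, M. Baudin, and R. O. Duda, "Uniqueness of the Gaussian kernel for scale-space filtering," *IEEE Trans. Pattern Anal. Machine Intell.*, vol. 8, pp. 26–33, 1986.

[19] D. Gilboa, S. Buchanan, and J. Wright, "Efficient dictionary learning with gradient descent," in *Proc. Int. Conf. Machine Learning*, 2019.

[20] P. Földiák, "Forming sparse representations by local anti-Hebbian learning," *Biol. Cybern.*, vol. 64, pp. 165–170, 1990.

[21] S. Łojasiewicz, "Sur les trajectoires du gradient d'une fonction analytique," in *Seminari di Geometria 1982–1983*. Bologna, Italy: Univ. Bologna, 1984, pp. 115–117.

[22] M. Shub, *Global Stability of Dynamical Systems*. New York: Springer-Verlag, 1987.

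[23] I. Panageas and G. Piliouras, "Gradient descent only converges to minimizers: Non-isolated critical points and invariant regions," in *Proc. Innovations Theoret. Comput. Sci.*, 2017.
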